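# Compact Formulations of the Heterogeneous Vehicle Routing Problem with Vehicle-Dependent Costs Need Nearly Cubically Many Variables for a Bounded Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programming bounds for vehicle routing with $n$ unit-demand nodes and two vehicle types, each with its own metric routing costs. Let $Q$, with $2\le Q\le n$, be the larger capacity. We consider arbitrary formulations whose constraints do not depend on the costs. We prove that a formulation with at most $m$ inequalities, $m\ge n$, and integrality gap at most $\gamma$ has at least $n^2Q/(\gamma^{18}2^{O(\sqrt{\log m})})$ variables. For $Q=n$, a polynomial-size formulation with bounded gap therefore needs $n^{3-o(1)}$ variables, and multicommodity flows attain this exponent. In this setting, no polynomial family of valid inequalities or liftings can give a Miller-Tucker-Zemlin or single-commodity flow formulation a bounded gap.

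**Key words.** Heterogeneous vehicle routing problem – Disaggregation – Integrality gap – Extended formulations – Lewis weights

## 1. Introduction

In the heterogeneous vehicle routing problem (*HVRP*), demand nodes are served by trips that leave an origin and return to it. Each trip is assigned a vehicle type, which determines its capacity and its cost, and a cheapest collection of trips is sought. We consider the version with vehicle-dependent routing costs (see Baldacci et al. [4]), in which every type has its own cost matrix.

Compact routing formulations are usually strengthened in two ways. One can add valid inequalities and lift constraints, or one can disaggregate variables. Yaman [20] does both for the *HVRP* with common distances. She gives four formulations with Miller-Tucker-Zemlin (MTZ) constraints and two with flows, and notes that the last four of the six can accommodate different variable costs. Her most disaggregated formulation has the best bounds and the largest average solution time. For a fixed number of types, all six have $O(n^2)$ variables. The next step of disaggregation, one flow for each demand node as in Wong [18], uses $\Theta(n^3)$ variables.

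It is natural to ask whether valid inequalities can replace this step. Projection results, such as those of Padberg and Sung [15], Gouveia [11], Yaman [20], and Angulo and Morán [3], compare specific formulations or families of formulations. They do not limit what other inequalities might achieve.

General lower bounds have mostly concerned the number of inequalities. Kaibel and Weltge [12] show that the traveling salesman problem (*TSP*) needs exponentially many when no additional variables are allowed. In the framework of Yannakakis [21], exponential bounds hold for exact descriptions of the *TSP* polytope [8] and for approximation factors close to one [23]. A near-cubic bound was recently obtained for the spanning tree polytope [22]. However, a polynomial lower bound on the number of inequalities leaves open what can be done with $O(n^2)$ variables and, say, $n^{100}$ inequalities.

In this paper, we show that disaggregation cannot be replaced in this way. We take unit demands and two vehicle types with separate metrics, and let $Q\in\{2,\dots,n\}$ be the larger capacity. We prove that a polynomial-size formulation with cost-independent constraints and bounded integrality gap needs $Qn^{2-o(1)}$ variables. No assumption is made on the meaning of the variables, on symmetry, or on the coefficients. For $Q=n$, the bound is $n^{3-o(1)}$, and multicommodity flows show that the exponent is best possible. The same bound follows for the prize-collecting *TSP*.

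The proof analyzes dual solutions. First, we restrict the instances so that each dual multiplier depends, up to a small error, on only a few nodes. This idea comes from Chan et al. [6] (see also Göös et al. [10]), and our version uses the maximal-core argument familiar from Alweiss et al. [2]. Next, we bring in the number of variables through Lewis weights [13] and a sampling argument of Talagrand [16] and Cohen and Peng [7]. The main new steps are a bound on these weights that holds for exponentially many instances at once (Lemma 4), and a random trip on which the dual solutions lead to a contradiction.

Section 2 contains the definitions and the known results that we use. Section 3 gives the upper bound, and Section 4 the lower bound. In Section 5, we derive the consequences for valid inequalities and lifting. Section 6 lists what remains open.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$, $n\ge3$, be the set of demand nodes, let $0$ be the origin, and put $N_0=N\cup\{0\}$. All demands are one. There are two vehicle types, available in unlimited numbers, with integer capacities $Q_1\ge Q_2\ge1$. We write $Q=Q_1$ and assume $2\le Q\le n$.

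An *instance* is a pair $(c^1,c^2)$ of nonnegative symmetric cost matrices on $N_0$ that satisfy the triangle inequality. Distinct nodes may be at distance zero. A fixed cost per trip can be included by adding half of it to every edge at the origin.

For given $n,Q_1,Q_2$, a *formulation* consists of

- a polyhedron in $\mathbb R^p$, described by at most $m$ inequalities and any number of equations;
- a point of this polyhedron for each feasible solution;
- an affine function on $\mathbb R^p$ for each instance, whose value at each of these points is the cost of the corresponding solution.

The polyhedron and the points do not depend on the instance. We take $m\ge n$. The *LP bound* of an instance is the infimum of its affine function over the polyhedron. The formulation has *integrality gap at most* $\gamma\ge1$ if the optimal value of every instance is at most $\gamma$ times its LP bound.

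Logarithms are to base 2. For a vector $h$ and an index set $G$, we write $h(G)=\sum_{t\in G}h_t$ and $\|h\|_G=\sum_{t\in G}|h_t|$.

We use the uniform distribution on $\{0,1\}^H$. For a function $f$ on this cube and $J\subseteq H$, let $f^J$ be the conditional expectation of $f$ given the coordinates in $J$. The Fourier coefficients of $f$ are $\hat f(A)$, $A\subseteq H$. The hypercontractive inequalities (see [14, Chapters 9 and 10]) state that, for $0\le\nu\le1$ and $s\ge2$,

$$\sum_A\nu^{|A|}\hat f(A)^2\le\big(\mathbb E|f|^{1+\nu}\big)^{2/(1+\nu)},\qquad \big(\mathbb E|f|^s\big)^{2/s}\le\sum_A(s-1)^{|A|}\hat f(A)^2. \tag{1}$$

We also use the existence of $\ell_1$ Lewis weights ([13], see also [7]). For finitely many nonzero linear functionals $a_t$ on a finite-dimensional real space, there are numbers $\ell_t>0$ such that

$$\ell_t=\max\Big\{a_t(h):\ \sum_u a_u(h)^2/\ell_u\le1\Big\}\quad\text{for all }t. \tag{2}$$

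## 3. Flow Formulations

In this section, we check that $O(n^3)$ variables suffice. The argument is the standard threshold rounding of Bienstock et al. [5], which is applied to heterogeneous vehicles in [19].

Let $y_{ijk}$ indicate that a vehicle of type $k$ travels from $i\in N_0$ to $j\in N_0\setminus\{i\}$, and let $z_{ik}$ indicate that type $k$ serves $i\in N$. We minimize $\sum c^k_{ij}y_{ijk}$ subject to the following constraints. The equations are imposed for all $i,v\in N$ and $k\in\{1,2\}$, and the bounds on all arcs.

$$z_{i1}+z_{i2}=1,\qquad \sum_j y_{jik}=\sum_j y_{ijk}=z_{ik}, \tag{3}$$

$$\sum_j g_{jik}-\sum_j g_{ijk}=z_{ik},\qquad 0\le g_{ijk}\le Q_ky_{ijk}, \tag{4}$$

$$\sum_j f^v_{jik}-\sum_j f^v_{ijk}=z_{vk}\mathbf 1[i=v],\qquad 0\le f^v_{ijk}\le y_{ijk}. \tag{5}$$

Constraints (3) and (4) are a weaker form of $HVRP_6$ in [20]. Constraints (5) add one flow for each node and type.

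**Theorem 1.** *Formulation (3)–(5) has $O(n^3)$ variables and constraints and integrality gap at most 5.*

*Proof.* Take an optimal LP solution and let $LP_k=\sum_{i,j} c^k_{ij}y_{ijk}$. For $S\subseteq N$, let $D_k(S)$ be the sum of $y_{ijk}$ over the arcs with exactly one end in $S$. Summing the equations over $S$ gives

$$D_k(S)\ge 2z_{vk}\quad(v\in S),\qquad D_k(S)\ge\frac2{Q_k}\sum_{i\in S}z_{ik}.$$

Partition $N$ into $N_1,N_2$ so that $z_{ik}\ge1/2$ for $i\in N_k$.

The edge values $2(y_{ijk}+y_{jik})$ put at least 2 on every cut that separates two nodes of $N_k\cup\{0\}$. For any such values, there is a tour through $N_k\cup\{0\}$ of at most $3/2$ times their cost ([9], [17], see [5]). This tour costs at most $3LP_k$. It can be split into feasible trips at an additional cost of at most $(2/Q_k)\sum_{i\in N_k}c^k_{0i}$ [1]. Since $c^k_{ij}\ge|c^k_{0i}-c^k_{0j}|$, we have

$$LP_k\ge\int_0^\infty D_k(\{i:c^k_{0i}>r\})\,dr\ge\frac2{Q_k}\sum_{i\in N}c^k_{0i}z_{ik}\ge\frac1{Q_k}\sum_{i\in N_k}c^k_{0i}.$$

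So the trips of type $k$ cost at most $5LP_k$. □

## 4. Formulations with Few Variables

### 4.1. Dual multipliers

For $v\in S\subseteq N$, define the instance $(S,v)$ as follows. We set $c^1_{ij}=1$ if exactly one of $i,j$ is in $S$, and $c^2_{ij}=1$ if exactly one of $i,j$ equals $v$. All other costs are zero. The trip that serves $v$ costs at least 2, whatever its type. So every solution costs between $2$ and $2n$.

A solution is *simple* if it has one trip $\tau$ of type 1 and serves each remaining node by a separate trip of type 2. We identify it with $\tau$. Its cost $\operatorname{cost}_{S,v}(\tau)$ is the number of arcs of $\tau$ with exactly one end in $S$, plus 2 if $v$ is not on $\tau$. This section uses only these instances and solutions.

**Lemma 1.** *Suppose that a formulation has $p$ variables, at most $m$ inequalities and integrality gap at most $\gamma$. Then $p\ge n^2/5$. Moreover, there are functions $s_0,\dots,s_m$ from the simple solutions to $[0,1]$, spanning a space of dimension at most $p+1$, and numbers $\lambda_r(S,v)\in[0,2n]$ such that*

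$$\sum_{r=0}^m\lambda_r(S,v)\,s_r(\tau)=\operatorname{cost}_{S,v}(\tau)-2/\gamma\quad\text{for all }S,v,\tau. \tag{6}$$

*Proof.* For distinct $i,j,v\in N$, the function

$$\operatorname{cost}_{\{v,i\},v}+\operatorname{cost}_{\{v,j\},v}-\operatorname{cost}_{\{v\},v}-\operatorname{cost}_{\{v,i,j\},v}$$

is twice the number of arcs of $\tau$ between $i$ and $j$. The trips $0,i,j,0$ show that these $\binom n2$ functions are linearly independent. They are restrictions of affine functions on $\mathbb R^p$, so $p\ge\binom n2-1\ge n^2/5$.

Let $s_0=1$, and let $s_r(\tau)$ be the slack of inequality $r$ at the point of $\tau$. These are also restrictions of affine functions. The LP bound of $(S,v)$ is at least $2/\gamma$, so duality gives (6) with nonnegative multipliers. Give multiplier zero to each $s_r$ that vanishes identically, and scale the others to have maximum 1. Evaluating (6) where $s_r=1$ gives $\lambda_r(S,v)\le2n$. □

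### 4.2. Restriction to a subset of coordinates

The next lemma will be applied to the multipliers, viewed as functions of $S$.

**Lemma 2.** *Let $L$ be a positive integer, $0<\delta\le1$, and*

$$d=\lceil\sqrt L\rceil,\qquad \rho=\frac{\delta^4}{2^{2d+10}L^4}. \tag{7}$$

*Let $\mathcal F$ be a family of at most $2^L$ functions $\{0,1\}^H\to[0,1]$, where $\rho|H|\ge8$. Then there are $U\subseteq H$ with $|U|\ge\rho|H|/2$, and sets $J_f\subseteq U$ with $|J_f|\le d$, such that a random $\sigma$ satisfies*

$$|f^U(\sigma)-f^{J_f}(\sigma)|\le\delta f^{J_f}(\sigma)+2^{-L}\quad\text{for all }f\in\mathcal F \tag{8}$$

*with probability at least $1-2^{-L}$.*

*Proof.* Add $2^{-L}$ to every function. The values now lie in $[2^{-L},2]$, and it suffices to prove (8) without its last term.

Fix $f$. For $J\subseteq H$ and $\omega\in\{0,1\}^J$, let $f_\omega$ be the restriction of $f$ to $\sigma_J=\omega$, and let $\mu_\omega$ be its mean. For $J\subseteq U$, put

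$$\Phi(J,U)=\sum_{\omega\in\{0,1\}^J}\mu_\omega^{-2}\sum_{\emptyset\ne A\subseteq U\setminus J}(2L)^{|A|}\hat f_\omega(A)^2 .$$

Call $U$ *good for $f$* if $\Phi(J,U)\le\delta^2/4$ for some $J\subseteq U$ with $|J|\le d$.

Let $U$ contain each element of $H$ independently with probability $\rho$, and let $\mathcal B$ be the event that $U$ is not good for $f$. We claim that $\Pr(\mathcal B)\le\rho^{d/2}$.

Suppose not, and choose $J$ to maximize $\Pr(J\subseteq U\mid\mathcal B)\,\rho^{-|J|/2}$. The maximum is at least 1, so $\rho^{|J|/2}\le\rho^{|J|}/\Pr(\mathcal B)$. Hence $|J|<d$. By maximality, every $A$ disjoint from $J$ satisfies

$$\Pr(A\subseteq U\mid\mathcal B,\ J\subseteq U)\le\rho^{|A|/2}.$$

Let $\nu=2L\sqrt\rho$, so that $2\nu(L+1)\le\delta^22^{-d-2}\le1$. Since $f_\omega\le2^{L+1}\mu_\omega$, the first inequality of (1) gives

$$\mu_\omega^{-2}\sum_{A\ne\emptyset}\nu^{|A|}\hat f_\omega(A)^2\le2^{2\nu(L+1)}-1\le\delta^22^{-d-2}.$$

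Here we used $2^x-1\le x$ on $[0,1]$. Summing over $\omega$ gives $\mathbb E(\Phi(J,U)\mid\mathcal B,\ J\subseteq U)\le\delta^2/4$. This contradicts the definition of $\mathcal B$ and proves the claim.

As $\rho^{d/2}\le2^{-d(d+5)}\le2^{-L-5}$, the set $U$ is good for all $f$ with probability at least $31/32$. By Chebyshev's inequality, $|U|\ge\rho|H|/2$ with probability at least $1/2$. Fix $U$ with both properties, and let $J_f$ be the corresponding sets.

Condition on $\sigma_{J_f}=\omega$. By the second inequality of (1) with $s=2L$, we have $\mathbb E|f^U-\mu_\omega|^{2L}\le(\delta\mu_\omega/2)^{2L}$. So $|f^U-\mu_\omega|>\delta\mu_\omega$ has probability at most $2^{-2L}$. A union bound over $\mathcal F$ finishes the proof. □

### 4.3. Weights

Let $\mathcal T$ be a finite set, whose elements we call *terms*, and let $V$ be a linear subspace of $\mathbb R^{\mathcal T}$. For $T\subseteq\mathcal T$, let $\ell_t(T)$, $t\in T$, be the weights (2) of the functionals $h\mapsto h_t$ on $V$. A functional that vanishes on $V$ gets weight zero.

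**Lemma 3.**

(a) $\sum_{t\in T}\ell_t(T)\le\dim V$.

(b) *If $t\in T\subseteq T'$, then $\ell_t(T')\le\ell_t(T)$.*

(c) $|h_t|\le\ell_t(T)\|h\|_T$ *for all $h\in V$ and $t\in T$.*

(d) *Let $G_w\subseteq T$, $w\in W$, be sets with $\sum_{t\in G_w}\ell_t(T)\le\eta$, such that each term is in at most $d$ of them. Let $\xi_w$ be independent 0–1 variables with mean $\theta$, and let $0<\kappa\le1$. With probability at least $1-2|T|\exp(-\kappa^2\theta/(4d\eta))$,*

$$\Big|\sum_{w\in W}(\xi_w-\theta)h(G_w)\Big|\le\kappa\theta\|h\|_T\quad\text{for all }h\in V.$$

*Proof.* Discard the zero functionals and write $\ell_t=\ell_t(T)$.

For (b), let $c=\max_{t\in T}\ell_t(T')/\ell_t$. The quadratic form in (2) for $T'$ is at least $1/c$ times the form for $T$. So (2) gives $\ell_t(T')\le\sqrt c\,\ell_t$ for all $t\in T$, and hence $c\le1$.

For the other parts, replace $V$ by its projection on $\mathbb R^T$, with the inner product $\langle h,h'\rangle=\sum_u h_uh'_u/\ell_u$. Choose $a_t\in V$ with $h_t=\langle a_t,h\rangle$ for all $h\in V$. By (2), $a_t$ has length $\ell_t$. By the definition of the inner product, $h=\sum_u\langle a_u,h\rangle a_u/\ell_u$ for all $h\in V$. Taking the trace gives (a).

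Put $\Pi_{tu}=\langle a_t,a_u\rangle/\ell_u$. Then

$$h_t=\sum_u\Pi_{tu}h_u,\qquad|\Pi_{tu}|\le\ell_t,\qquad\sum_t\Pi_{tu}^2/\ell_t=1.$$

The first two relations give (c).

For (d), let $b_{wu}=\sum_{t\in G_w}\Pi_{tu}$ and $X_u=\sum_w(\xi_w-\theta)b_{wu}$. The sum in (d) equals $\sum_uX_uh_u$, so it is enough to have $|X_u|\le\kappa\theta$ for all $u\in T$. We have $|b_{wu}|\le\eta$ and, by the Cauchy–Schwarz inequality,

$$\sum_wb_{wu}^2\le\eta\sum_w\sum_{t\in G_w}\Pi_{tu}^2/\ell_t\le d\eta .$$

For $|x|\le1$, we have $\mathbb Ee^{x(\xi_w-\theta)}\le\exp(\theta(e^x-1-x))\le e^{\theta x^2}$. So $\mathbb Ee^{\pm sX_u}\le e^{\theta s^2d\eta}$ for $s=\kappa/(2d\eta)$. Markov's inequality gives $\Pr(|X_u|>\kappa\theta)\le2\exp(-\kappa^2\theta/(4d\eta))$, and a union bound over $u$ proves (d). □

In our application, the set $T$ depends on the instance, but the nodes that a trip may visit must be chosen first. We therefore need one bound on the weights that is valid for many sets $T$.

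Suppose that each term $t$ comes with a set $J_t\subseteq U$, $|J_t|\le d$, and a vector $\omega_t\in\{0,1\}^{J_t}$. For $Y\subseteq U$ and $y\in\{0,1\}^Y$, let $T(y)$ be the set of terms for which $\omega_t$ and $y$ agree on $J_t\cap Y$.

**Lemma 4.** *If $|U|\ge24$, there are $Y\subseteq U$ with $|Y|\ge|U|/8$ and numbers $\bar\ell_t\ge0$ with $\bar\ell(\mathcal T)\le4^{d+1}\dim V$, such that*

$$\ell_t(T(y))\le\bar\ell_t\quad\text{for all }y\in\{0,1\}^Y\text{ and }t\in T(y).$$

*Proof.* For a map $\phi:U\to\{0,1,\text{free},\text{banned}\}$, let $T_\phi$ consist of the terms $t$ such that $\phi(w)\in\{\omega_t(w),\text{free}\}$ for all $w\in J_t$. Choose $\phi$ uniformly at random, and let $Y$ be the set of banned elements. Let $\phi_t$ be obtained from $\phi$ by overwriting its values on $J_t$ with $\omega_t$. Then $t\in T_{\phi_t}$, and we put $\bar\ell_t=\ell_t(T_{\phi_t})$.

Let $t\in T(y)$ and $u\in T_{\phi_t}$. The elements of $Y\setminus J_t$ are banned in $\phi_t$, so $J_u\cap Y\subseteq J_t$. On $J_u\cap Y$, the vector $\omega_u$ agrees with $\omega_t$ and therefore with $y$. Thus $T_{\phi_t}\subseteq T(y)$, and Lemma 3(b) gives $\ell_t(T(y))\le\bar\ell_t$.

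The map $\phi_t$ is distributed as $\phi$ conditioned on being equal to $\omega_t$ on $J_t$. This event has probability at least $4^{-d}$. Hence, by Lemma 3(a),

$$\mathbb E\,\bar\ell(\mathcal T)\le4^d\,\mathbb E\sum_{t\in T_\phi}\ell_t(T_\phi)\le4^d\dim V.$$

So the bound on $\bar\ell(\mathcal T)$ holds with probability at least $3/4$. By Chebyshev's inequality, the bound on $|Y|$ holds with probability at least $1-12/|U|\ge1/2$. □

### 4.4. The lower bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. Consider the HVRP with $n\ge3$ unit-demand nodes, two vehicle types with separate metric costs, and larger capacity $Q\in\{2,\dots,n\}$. Every formulation, in the sense of Section 2, with at most $m$ inequalities, $m\ge n$, and integrality gap at most $\gamma$ has*

$$p\ \ge\ \frac{n^2Q}{\gamma^{18}\,2^{C\sqrt{\log m}}}$$

*variables.*

*Proof.* Suppose that $p$ is smaller. Since $p\ge n^2/5$ by Lemma 1, we have

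$$n\ge Q>\gamma^{18}2^{C\sqrt{\log m}}/5. \tag{9}$$

Put $L=\lceil10\log m\rceil$ and $\delta=1/(100\gamma)$, and define $d$ and $\rho$ by (7). Let

$$R=\lceil2\gamma\rceil,\quad\kappa=\frac{\delta}{80\,d\,2^d},\quad\theta=\frac{\kappa Q}{Rn},\quad\eta=\frac{\kappa^2\theta}{16dL},\quad B=2n(m+1).$$

If $C$ is large enough, (9) implies

$$\rho\lfloor n/2\rfloor\ge128(R+1),\qquad Q\ge4(R+1),\qquad\max\{R,1/\kappa\}\le n .$$

In particular $\theta\ge m^{-3}$, $d\le m$ and $\delta\ge1/m$. Hence

$$2^{-L}dB/\theta\le\delta. \tag{10}$$

**Step 1: The terms.** Form $\lfloor n/2\rfloor$ disjoint pairs of demand nodes, indexed by a set $H$. The nodes of pair $w$ are $w^0$ and $w^1$. For $\sigma\in\{0,1\}^H$ and $v\in H$, consider the instance with the set $\{w^{\sigma_w}:w\in H\}$ and the distinguished node $v^{\sigma_v}$. We write $\operatorname{cost}_{\sigma,v}$ for its cost function and $\lambda_{v,r}(\sigma)$ for its multipliers in (6).

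Apply Lemma 2 to the functions $\lambda_{v,r}/(2n)$. This gives $U\subseteq H$ and sets $J_{v,r}\subseteq U$. If $v\in U$ and $\tau$ visits only nodes of pairs in $U$, then $\operatorname{cost}_{\sigma,v}(\tau)$ depends only on $\sigma_U$. Averaging (6) over the other coordinates gives

$$\sum_r\lambda^U_{v,r}(\sigma)\,s_r(\tau)=\operatorname{cost}_{\sigma,v}(\tau)-2/\gamma. \tag{11}$$

From now on, $\sigma\in\{0,1\}^U$.

A term is a triple $t=(v,r,\omega)$ with $v\in U$, $0\le r\le m$ and $\omega\in\{0,1\}^{J_{v,r}}$. There are at most $2^{2L}$ terms. We write $v_t=v$, $J_t=J_{v,r}$ and $\omega_t=\omega$, and we call $t$ *active* at $\sigma$ if $\sigma_{J_t}=\omega_t$. Define

$$h_t(\tau)=\lambda_{v,r}^{J_t}(\omega)\,s_r(\tau)\in[0,2n].$$

Let $V$ be the span of the vectors $h(\tau)$. By Lemma 1, $\dim V\le p+1$. Take $Y$ and $\bar\ell$ from Lemma 4. Then $|Y|\ge\rho n/48$ and $|Y|\ge8(R+1)$.

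**Step 2: Choice of the pairs.** Call an ordered triple $(i,j,w)$ of distinct elements of $Y$ *heavy* if the terms with $\{i,j,w\}\subseteq J_t\cup\{v_t\}$ have total weight $\bar\ell$ greater than $\eta/2$. Each term counts for at most $(d+1)^3$ triples. So the fraction $\psi$ of heavy triples satisfies

$$\psi\le\frac{4(d+1)^3\,4^{d+1}(p+1)}{\eta|Y|^3}\le\frac{p\,\gamma^{16}\,2^{C_0\sqrt{\log m}}}{n^2Q}$$

for an absolute constant $C_0$. Here we used $\rho^{-3}\le\gamma^{12}2^{O(\sqrt{\log m})}$ and $\eta^{-1}\le\gamma^4(n/Q)2^{O(\sqrt{\log m})}$. As $R+1\le4\gamma$, our assumption on $p$ gives $\psi\le1/(8(R+1)^2)$ if $C$ is large enough.

Choose distinct *special* elements $i_0,j_0,\dots,i_R,j_R$ of $Y$ at random. Call $w\in Y$ *blocked* if $(i_a,j_a,w)$ is a heavy triple for some $a$. The probability that some special element is blocked is at most $2R(R+1)\psi\le1/4$. The expected number of blocked elements is at most $(R+1)\psi|Y|\le|Y|/16$.

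So we can fix special elements such that none of them is blocked and at most $|Y|/4$ elements are blocked. Let $W$ consist of the elements of $Y$ that are neither special nor blocked. Then $|W|\ge|Y|/2\ge|U|/16$.

**Step 3: A random trip.** Independently put each $w\in W$ into one of the *classes* $W_1,\dots,W_R$, with probability $\theta$ for each class, or into no class. This is possible since $R\theta\le\kappa<1$. A pair is *used* if it is special or belongs to a class.

Choose $x\in\{0,1\}^U$ uniformly and independently of the classes. The trip $\tau$ visits the node $w^{x_w}$ of each used pair $w$, in the order

$$0,\ i_0,\ j_0,\ W_1,\ i_1,\ j_1,\ W_2,\ \dots,\ W_R,\ i_R,\ j_R,\ 0 .$$

Inside a class, we follow a fixed order of $W$.

The expected total size of the classes is at most $\kappa Q$, and $2(R+1)\le Q/2$. So $\tau$ exceeds the capacity with probability at most $2\kappa\le\delta$. This event depends only on the classes. We put $h=0$ when it occurs, and $h=h(\tau)$ otherwise.

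A *pattern* $Z$ is one of the following sets of used pairs:

- a subset of $\{i_a,j_a\}$, for some $a$;
- the set $Z_c=\{j_{c-1}\}\cup W_c\cup\{i_c\}$, for some $c\in\{1,\dots,R\}$.

A pattern determines $\sigma$. We set $\sigma_w=1-x_w$ if $w$ is used and not in $Z$, and $\sigma_w=x_w$ otherwise. For each pattern, $\sigma$ is uniform and independent of the classes. The nodes of $\tau$ that lie in the set of the instance are exactly those of the pairs in $Z$, and they are consecutive. So, for feasible $\tau$ and $v\in U$,

$$\operatorname{cost}_{\sigma,v}(\tau)=2\cdot\mathbf 1[Z\ne\emptyset]+2\cdot\mathbf 1[v\notin Z]. \tag{12}$$

Let $M_v\in[0,B]$ be the sum of $h_t$ over the active terms with $v_t=v$. Suppose that $\tau$ is feasible and that $\sigma$ satisfies (8). By (10) and (11),

$$|M_v-(\operatorname{cost}_{\sigma,v}(\tau)-2/\gamma)|\le\delta M_v+\delta.$$

As the cost is at most 4, this gives $M_v\le5$ and an error of at most $6\delta$. The other vectors $\sigma$ contribute at most $2^{-L}B\le\delta$ to the expected error. Hence, whenever the classes give a feasible trip,

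$$\big|\mathbb E(M_v\mid\text{classes})-(\operatorname{cost}_{\sigma,v}(\tau)-2/\gamma)\big|\le7\delta. \tag{13}$$

In particular, $\mathbb EM_v\le5$.

The vector $\sigma_{U\setminus Y}$ is uniform and independent of $(h,\sigma_Y)$. Given $(h,\sigma_Y)$, each term in $T(\sigma_Y)$ is therefore active with probability at least $2^{-d}$. So

$$\mathbb E\|h\|_{T(\sigma_Y)}\le2^d\sum_{v\in U}\mathbb EM_v\le80\cdot2^d|W|. \tag{14}$$

**Step 4: Sampling.** Fix a pattern and a class $W_c$. Let $G_w$, $w\in W$, be sets of active terms with $v_t\in W$. Suppose that they are determined by $\sigma$, that $\bar\ell(G_w)\le\eta$, and that each term is in at most $d$ of them. We claim that

$$\mathbb E\,\Big|\frac1\theta\sum_{w\in W_c}h(G_w)-\sum_{w\in W}h(G_w)\Big|\le2\delta|W|. \tag{15}$$

Condition on $\sigma$. The indicators of the events $w\in W_c$ remain independent with mean $\theta$, and all active terms lie in $T(\sigma_Y)$. By Lemma 4, we may apply Lemma 3(d) with $T=T(\sigma_Y)$. Its conclusion holds for all vectors of $V$ at once, so it covers $h$ although $h$ depends on the classes.

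It follows that the absolute value in (15) is at most $\kappa\|h\|_{T(\sigma_Y)}$, except with probability $2\cdot2^{2L}e^{-4L}\le2^{-L}$. It is always at most $dB|W|/\theta$. Now (10) and (14) give (15).

**Step 5: The terms on the special arcs.** For a possibly random set $G$ of terms and a pattern $Z$, define

$$\langle G\rangle_Z=\frac1{|W|}\,\mathbb E\sum\{h_t:\ t\in G,\ v_t\in W,\ t\text{ active}\}.$$

Let $E_a$ be the set of terms with $\{i_a,j_a\}\subseteq J_t$. Let $E_a^0\subseteq E_a$ consist of those for which $J_t$ contains no other used pair. The sets $E_a^0$ are pairwise disjoint.

The vector $h$ does not depend on the pattern, and $\sigma$ equals $x$ on all unused pairs. So $\langle E_a^0\rangle_Z$ depends on $Z$ only through $Z\cap\{i_a,j_a\}$. Put

$$\alpha_a=\langle E^0_a\rangle_{\{i_a\}},\qquad\beta_a=\langle E^0_a\rangle_{\{j_a\}}.$$

These numbers are nonnegative.

We first show that, for every pattern,

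$$\langle E_a\setminus E_a^0\rangle_Z\le2\delta. \tag{16}$$

As no special element is blocked, the terms of $E_a$ for which $J_t$ contains a third special element have total weight at most $R\eta$. By Lemma 3(c) and (14), they contribute at most $80\cdot2^dR\eta\le\delta$.

For the remaining terms, $J_t$ meets a class. Let $G_w$ consist of the active terms $t\in E_a$ with $v_t\in W$ and $w\in J_t$. Since $w\in W$ is not blocked, (15) applies. Also, $\mathbb E\sum_{w\in W}h(G_w)\le5d|W|$. So each class contributes at most $\theta(5d+2\delta)$, and all classes together contribute at most $6dR\theta\le\delta$. This proves (16).

Next, we show that

$$\alpha_a+\beta_a\ge2-34\delta. \tag{17}$$

Consider

$$\Delta=\langle\mathcal T\rangle_{\{i_a\}}+\langle\mathcal T\rangle_{\{j_a\}}-\langle\mathcal T\rangle_{\emptyset}-\langle\mathcal T\rangle_{\{i_a,j_a\}} .$$

By (12), the same combination of costs equals 2 for each $v\in W$. The trip is feasible with probability at least $1-\delta$, so (13) gives $\Delta\ge2(1-\delta)-28\delta$. A term outside $E_a$ cancels in $\Delta$, because its activity does not depend on one of the coordinates $i_a,j_a$. Hence $\Delta\le\langle E_a\rangle_{\{i_a\}}+\langle E_a\rangle_{\{j_a\}}$, and (16) gives (17).

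Finally, we show that, for $c=1,\dots,R$,

$$\beta_{c-1}+\alpha_c\le2-2/\gamma+9\delta. \tag{18}$$

Use the pattern $Z_c$. Let $G_w$ consist of the active terms of $E_{c-1}\cup E_c$ with $v_t=w$. These sets are disjoint, and $\bar\ell(G_w)\le\eta$ because $w$ is not blocked. By (15),

$$\beta_{c-1}+\alpha_c\le\langle E_{c-1}\cup E_c\rangle_{Z_c}\le\frac1{\theta|W|}\,\mathbb E\sum_{v\in W_c}M_v+2\delta .$$

For $v\in W_c$, the cost in (12) is 2. So $\mathbb E(M_v\mid\text{classes})\le2-2/\gamma+7\delta$ by (13). This bound also holds when the trip is infeasible, since then $M_v=0$. As $\mathbb E|W_c|=\theta|W|$, we obtain (18).

**Step 6: Summation.** Sum (18) over $c=1,\dots,R$ and use (17) for $a=1,\dots,R-1$. This gives

$$(R-1)(2-34\delta)\le R(2-2/\gamma+9\delta),$$

so $R(2/\gamma-43\delta)\le2$. But $R\ge2\gamma$ and $\delta=1/(100\gamma)$, so the left hand side exceeds 3. This contradiction proves the theorem. □

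## 5. Valid Inequalities and Lifting

Adding valid inequalities and lifting constraints leave the number of variables unchanged. Our definition asks for only one point for each solution. It therefore also covers inequalities, such as the lifted MTZ constraints of [20], that hold only when the additional variables take their intended values.

**Corollary 1.** *In the setting of Theorem 2, consider formulations with $n^{O(1)}$ inequalities.*

(a) *If they have $O(n^2)$ variables, their integrality gap is at least $Q^{1/18}n^{-o(1)}$. This applies to $HVRP_3,\dots,HVRP_6$ of [20] with vehicle-dependent costs, after any polynomial number of cost-independent valid inequalities and liftings.*

(b) *Let $Q=n$ and fix $\varepsilon>0$. With $O(n^{3-\varepsilon})$ variables, the integrality gap is at least $n^{\varepsilon/18-o(1)}$. With $O(n^3)$ variables, a gap of at most 5 is attainable.*

*Proof.* For $m=n^{O(1)}$, we have $2^{C\sqrt{\log m}}=n^{o(1)}$. Apply Theorems 1 and 2. □

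The same proof works for $m=n^{o(\log n)}$.

In the prize-collecting *TSP*, one chooses a single tour through the origin and pays a penalty for each node that it misses.

**Corollary 2.** *Every formulation of the metric prize-collecting TSP whose constraints do not depend on the distances and penalties, and which has $n^{O(1)}$ inequalities and bounded integrality gap, has at least $n^{3-o(1)}$ variables.*

*Proof.* Take $Q=n$. The cost of a simple solution in the instance $(S,v)$ is the prize-collecting cost of its trip, with distances $c^1$, penalty 2 at $v$ and penalty 0 elsewhere. Every prize-collecting solution of this instance costs at least 2. So Lemma 1 holds for such a formulation, and the proof of Theorem 2 uses the formulation only through Lemma 1. □

The exponent is again best possible. The relaxation of Bienstock et al. [5] has gap at most $5/2$ and can be written with $O(n^3)$ flow variables.

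## 6. Concluding Remarks

We showed that, for two vehicle types with separate metrics and one large capacity, a polynomial-size formulation with bounded gap needs essentially as many variables as the multicommodity flow formulation. This is a worst-case result about constraints fixed before the costs are known. It does not restrict cutting plane algorithms that separate over an exponential family. With substantially fewer variables, a bounded gap requires a superpolynomial family of inequalities.

Our instances use two cost matrices that are not proportional. The second type serves, at almost no cost, all nodes that the long trip omits, and the proof depends on this. The theorem therefore does not cover common distances, as in the model of [20], proportional costs, or the ordinary *TSP*. We do not know whether a nearly cubic number of variables is needed for a bounded gap in these cases.

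We have not tried to optimize the exponent 18. It would also be interesting to determine the exact dependence on $Q$ when $Q$ is much smaller than $n$, and to extend the bound to subexponentially many inequalities.
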